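# Fair Single-Source Routing with Vanishing Loss in Unit-Capacity Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider connections that leave a common source in a directed network with unit capacities. The *share* of a connection is its rate in the max-min fair fractional flow. Kleinberg, Rabani and Tardos showed that every connection can be given a single path and half of its share, by an allocation in 2-approximate max-min equilibrium. We ask whether the factor lost by a connection can instead tend to 1 as its own share tends to 0, regardless of the other connections in the network.

We show that it can, and that the threshold lies at an equilibrium factor of 2. For every fixed $c>2$, a polynomial-time algorithm finds a single-path routing that is a maximum flow, is in $c$-approximate equilibrium, and gives each connection of share $\alpha$ a rate of at least $\alpha/\min\{c,\,1+O_c(\alpha^{1/6})\}$. If all shares are below an absolute constant, the same holds with $c=2$. For every $c<2$, there are networks with arbitrarily small shares in which any $c$-approximate equilibrium loses a factor bounded away from 1.

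## 1 Introduction

**The cost of using one path.** When traffic from a common source may be split among many paths, fairness costs nothing in throughput. Megiddo [9] showed that the max-min fair flow is a maximum flow and can be found in polynomial time. When each connection must follow one path, something has to be given up. Kleinberg, Rabani and Tardos [6] bounded the sacrifice in unit-capacity networks by restricting rates to powers of two. Their *fairest binary flow* is within a factor 2 of the fractional optimum in every coordinate, and is in 2-approximate equilibrium.

For a connection entitled to almost a whole link, a factor of 2 can be unavoidable. But the binary flow may also halve a connection entitled to a millionth of a link, and it is less clear that this is necessary. Slow connections look almost like a fluid, yet they must pass through parts of the network occupied by fast connections, and by connections of every intermediate speed. We ask whether one routing can serve all these scales at once, so that each connection pays for unsplittability according to its own size. We also ask how close to equilibrium such a routing can be.

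**Formulating the problem: Shares, losses and bottlenecks.** We are given a directed graph with unit capacities, a source $s$, and $k$ terminals reachable from $s$. Parallel edges are allowed. Each terminal is a leaf, entered by an edge of its own. This convention does not restrict single-path routings, and it caps fractional rates at 1. A *routing* gives each terminal $t$ a path from $s$ and a rate $r_t$, so that the rates on each edge sum to at most 1.

The *fairest fractional flow* lexicographically maximizes the sorted vector of terminal rates. The rate $\alpha_t$ that it gives to $t$ is the *share* of $t$, and $\alpha_t/r_t$ is the *loss* of $t$ in a routing. Following [6], a routing is a *coordinate-wise $\gamma$-approximation* if, for every $j$, its $j$th smallest rate is at least $1/\gamma$ times the $j$th smallest share. This holds in particular when all losses are at most $\gamma$.

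A *$c$-bottleneck* for $t$ is a saturated edge of its path on which every rate is at most $c\,r_t$. A routing is in *$c$-approximate equilibrium* if every terminal has a $c$-bottleneck. This is equivalent to the definition in [6], which forbids raising any $r_t$ at the expense only of rates above $c\,r_t$. The case $c=1$ is max-min fairness on the chosen paths.

General rounding theorems do not answer our question. The theorem of Dinitz, Garg and Goemans [2] gives every terminal a loss of $1+\alpha_{\max}$, which is governed by the fastest connection. Later results on costs and two-sided errors, including the recent work of Kumar and Swamy [7], also measure error against the largest demand. None of these provides a bottleneck for each terminal. The fair integer flows of Frank and Murota [3] need not be unsplittable. As far as we know, the guarantee of [6] has remained the best one that includes an equilibrium condition.

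**Summary of results: Routing.** For every fixed $c>2$, we compute in polynomial time a routing that is a maximum flow, is in $c$-approximate equilibrium, and has
$$\frac{\alpha_t}{r_t}\le\min\{c,\;1+B\alpha_t^{1/6}\}\qquad\text{for every terminal } t$$
(Theorem 4.4). The constant $B$ depends on $c$, but not on the network or the number of terminals. Thus an arbitrarily small relaxation of the two constants in [6] makes the loss vanish for small shares. If all shares are below an absolute constant, no relaxation is needed and we can take $c=2$ (Theorem 4.2).

The constants in these theorems are very large. A simpler algorithm gives each terminal a rate of at least $\alpha_t(1-\alpha_t)/\ln 4$, in $5/2$-approximate equilibrium (Theorem 2.6). This already exceeds $\alpha_t/2$ for all shares below $0.3$.

The algorithms carry traffic outward from the source in *lanes*, which are cut into narrower lanes as slower terminals are reached. Equilibrium leaves no room to discard the offcuts. Cutting one lane at a time turns out to be the stick-breaking problem of de Bruijn and Erdős [1], which is the origin of the constant $\ln 4$. Our main technical step shows that, after a small perturbation of the shares, a whole group of terminals can be served while only a bounded number of lanes of each width are cut.

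**Summary of results: Lower bounds.** For $3/2\le c<2$, routings in $c$-approximate equilibrium cannot guarantee a coordinate-wise approximation better than $\sqrt{2/c}$, even when all shares are arbitrarily small (Theorem 5.1). Hence vanishing loss is impossible for every $c<2$. On networks whose shares are all small, it is achievable exactly when $c\ge2$.

We leave open whether $c=2$ suffices when large and small shares occur together. We also do not know the best exponent of $\alpha_t$, which lies between $1/6$ and $1$.

**Organization.** Section 2 introduces lanes and gives the simple algorithm. Section 3 proves the perturbation lemma, and Section 4 uses it to obtain the main theorem. Section 5, which is independent of the others, contains the lower bounds.

## 2 Layers and Lanes

### Layers

Fix a fairest fractional flow $f$. All shares are at least $1/k$. For $0<\theta\le1$, let $V_\theta$ be the set of vertices from which a terminal of share less than $\theta$ can be reached in the residual graph of $f$. These sets shrink as $\theta$ decreases. The following property is standard [9].

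**Lemma 2.1** *The set $V_\theta$ does not contain $s$, and its terminals are exactly those of share less than $\theta$. The flow $f$ saturates every edge entering $V_\theta$ and is zero on every edge leaving it.*

*Proof.* A residual path to a terminal, starting from $s$ or from a terminal of larger share, could be used to make $f$ fairer. An unsaturated entering edge would put its tail in $V_\theta$. A leaving edge with positive flow would put its head there. ■

For $\theta>\theta'$, we call $V_\theta\setminus V_{\theta'}$ a *layer*. Its terminals are those with shares in $[\theta',\theta)$. Its *inlets* are the edges entering $V_\theta$, and its *outlets* are the edges entering $V_{\theta'}$. An edge that is both is subdivided, with the new vertex placed in the layer.

A *flow* in a layer is a nonnegative function $x$ on its inlets, outlets and internal edges that is conserved at its non-terminal vertices. We write $x_t$ for the amount reaching terminal $t$. The flow is *$K$-full* if it is at most $K$ everywhere and equals $K$ on every inlet and outlet. By Lemma 2.1, $f$ is 1-full in every layer.

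### Lanes

A *lane* is a path from $s$ together with a positive *width*. A lane can be cut into several lanes on the same path, with the same total width. A lane that is extended to a terminal becomes that terminal's path, and its width becomes the rate. A *profile* is a multiset of widths that sum to 1.

We say that an algorithm has *reached $\theta$ with profile $W$* if it has chosen the following, within the capacities:

- a rate, and a path avoiding $V_\theta$, for each terminal outside $V_\theta$;
- for each edge $e$ entering $V_\theta$, a set of lanes whose widths form $W$, which end with $e$ and avoid $V_\theta$ before it.

We can reach $\theta=1$ with profile $\{1\}$. Indeed, $f$ delivers one unit to each terminal of share 1 and to each edge entering $V_1$, so flow integrality gives edge-disjoint paths to all of them. From there we *cross* one layer after another, by cutting the lanes on its inlets and extending each resulting lane to a terminal or an outlet.

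**Lemma 2.2** *Suppose we cross layers until no terminal remains, and the rates assigned in layer $i$ lie in $[u_i/c_i,\,u_i]$, where $u_1\ge u_2\ge\cdots$. Then the routing is a maximum flow. Every terminal in layer $i$ has a $c_i$-bottleneck, and every terminal of share 1 has a 1-bottleneck.*

*Proof.* Every lane eventually ends at a terminal, so all inlets are saturated. A terminal of layer $i$ uses an inlet of that layer. All rates on this inlet belong to layer $i$ or later layers, and so are at most $u_i$. A terminal of share 1 saturates its own edge. Finally, the edges of these terminals and the edges entering $V_1$ form a saturated cut that each path crosses once. ■

### Crossing a Layer

A *plan* for a profile partitions it into classes. Class $g$ consists of $K_g$ lanes of a common width $w_g$. The plan writes $w_g$ as a sum of $n_g$ positive *pieces*. It declares $n'_g$ of these to be *divisible*, and writes each divisible piece as a sum of two positive *parts*. We set
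$$n=\sum_g K_gn_g,\qquad n'=\sum_gK_gn'_g .$$

A *certificate* for the plan in a layer gives, for each class, a $K_g$-full flow $x^g$ and an integer flow $y^g\le x^g$. The flow $y^g$ must be zero at the terminals and take a common value $h_g$ on the outlets. In addition, every terminal $t$ of the layer must satisfy
$$\sum_g n_g\,x^g_t\;\le\;1\;\le\;\sum_g(n_g+n'_g)\,x^g_t. \tag{1}$$

We use one result of Kleinberg, Rabani and Tardos as a subroutine.

**Theorem 2.3 ([6, Theorem 3.2])** *Suppose the terminals of a single-source unit-capacity network can be reached by paths that use each edge at most twice. Then one can find in polynomial time a routing with all rates in $\{1/2,1\}$ that is a maximum flow.*

**Lemma 2.4** *Given a plan and a certificate, we can cross the layer in polynomial time so that the following hold.*

(i) *Each terminal's rate is a piece or a part.*

(ii) *In the new profile, $h_g$ lanes of class $g$ are intact. Each of the others is replaced by its pieces, with every divisible piece replaced by its two parts.*

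(iii) *The lanes descended from class $g$ put load at most $K_gw_g$ on each edge of the layer.*

*Proof.* From each inlet $e$, send $y^g_e$ intact lanes of class $g$ along a path decomposition of $y^g$. Cut the other $K_g-y^g_e$ lanes into their pieces.

For each of the $n_g$ pieces of class $g$, make a *main copy* of the layer. In it, edge $e$ has capacity $K_g-y^g_e$, and all inlets and outlets must be saturated. For each divisible piece, also make a *spare copy* with the same capacities, in which only the outlets must be saturated. The copies have only their terminals in common, and each terminal must receive exactly one unit in total.

This flow problem has a fractional solution. Put $x^g-y^g$ in every copy belonging to class $g$. By (1), a terminal receives at most 1 from the main copies and at least 1 altogether. So we can scale down the flow paths ending at it in the spare copies until it receives exactly 1. It follows that there is an integer solution, and this assigns each terminal to one copy.

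A piece that is not divisible is routed along a path decomposition of the integer flow in its main copy.

Now consider a divisible piece. Regard edge $e$ as $K_g-y^g_e$ parallel unit edges, and let the unit inlets leave a new source. Keep the terminals assigned to the two copies of this piece, and put two dummy terminals behind each unit outlet. The main and spare flows together reach all these terminals with at most two paths per unit edge. The main flow alone saturates the unit inlets. Theorem 2.3 therefore gives a routing with rates $1/2$ and $1$ that saturates every unit inlet. Each dummy terminal has rate $1/2$, since it shares an edge with its partner.

Send the undivided piece along each path of rate 1. Let $F$ be the integer flow that counts the paths of rate $1/2$. It is at most 2 everywhere, equals 2 on the unit outlets, and equals 0 or 2 on each unit inlet. Choose an integer flow $F_1$ with $\lfloor F/2\rfloor\le F_1\le\lceil F/2\rceil$. Then $F_1$ and $F-F_1$ are both $0/1$ flows. Send the first part of the piece along the paths of $F_1$, and the second part along those of $F-F_1$. Each unit outlet receives both parts, each terminal receives one lane, and no unit edge carries more than the width of the piece.

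This proves (i) and (ii). The load of class $g$ on edge $e$ is at most $y^g_ew_g+(K_g-y^g_e)w_g=K_gw_g$, which is (iii). Summing over the classes shows that capacities are respected. ■

### Cutting One Lane at a Time

**Corollary 2.5** *Suppose we have reached $1/n$ with a profile of $n$ lanes. Then we can reach $1/(n+1)$, cutting any one lane of the profile into any two parts. Every rate assigned is a width in the old or the new profile.*

*Proof.* Let each lane form its own class and be a single piece, and make the chosen lane divisible. Take $x^g=f$ and $y^g=0$. Condition (1) reads $n\alpha_t\le1\le(n+1)\alpha_t$. ■

Any rule for repeatedly breaking a unit stick thus yields a routing algorithm. We use the rule of de Bruijn and Erdős [1]. A related problem, in which a resource is redivided as agents arrive, is studied by Friedman, Psomas and Vardi [4].

**Theorem 2.6** *One can find in polynomial time a routing that is a maximum flow, is in $5/2$-approximate equilibrium, and has $r_t\ge\alpha_t(1-\alpha_t)/\ln4$ for every $t$.*

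*Proof.* Let $\lambda_i=\log_2(1+1/i)$, so that $\lambda_1=1$ and $\lambda_n=\lambda_{2n}+\lambda_{2n+1}$. Use the profile $\{\lambda_n,\dots,\lambda_{2n-1}\}$ at $1/n$. A terminal with share in $[1/(n+1),1/n)$ receives a rate in $[\lambda_{2n+1},\lambda_n]$, and
$$\lambda_{2n+1}\ge\frac1{(n+1)\ln4}\ge\frac{\alpha_t(1-\alpha_t)}{\ln 4}.$$
Since $i\lambda_i$ increases with $i$, we have $\lambda_n/\lambda_{2n+1}\le2+1/(2n)\le 5/2$. Now apply Lemma 2.2. ■

De Bruijn and Erdős also proved that, under any breaking rule, the lower limit of $n$ times the shortest length is at most $1/\ln4$. To do better, we will keep far fewer than $1/\theta$ lanes at threshold $\theta$.

## 3 Keeping Lanes Intact

The flow $f$ may leave no room for an intact wide lane. For example, an outlet may be fed by very many edges, each carrying very little. We show that a slight change in the amounts delivered to the terminals removes every obstruction of this kind. The proof starts from a forest of fractional edges, as in the rounding method of Lenstra, Shmoys and Tardos [8].

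**Lemma 3.1** *Let $q\ge2$ be an integer and let $C=2^{12}q^2$. Suppose all shares in a layer lie in $[\sigma,2\sigma]$, where $\sigma\le1/8$. Then there is a 1-full flow $z$ with $|z_t-\alpha_t|\le\sigma/q$ for all $t$, and with the following property. For every integer $h\ge0$, there is an integer flow $y\le(h+C)z$ that is zero at the terminals, equals $h$ on every outlet, and is at most $h$ on every edge. Both flows can be found in polynomial time.*

*Proof.* Start with $z=f$. Replace each non-terminal vertex by a path of *auxiliary* edges, with one node for each edge incident to the vertex. Orient the auxiliary edges arbitrarily and give them the real values, possibly negative, that conservation dictates. Every node now has degree at most 3.

Call an edge *fractional* if its value is not an integer. An edge whose value becomes an integer will never be changed again. Thus the original edges stay in $[0,1]$, and the inlets and outlets stay at 1. By shifting flow around undirected cycles, we may assume that the fractional edges form a forest.

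The *weight* of a set of nodes is the sum of $z_t$ over its terminals. Conservation has three consequences:

- The leaves of every tree of the forest are terminals.
- The weight of every tree is a positive integer.
- Deleting an edge $e$ from its tree leaves a *head side* of weight congruent to $z_e$ modulo 1, and a *tail side* of weight congruent to $-z_e$.

Suppose the two sides of $e$ contain $k_1$ and $k_2$ terminals. To *push* across $e$, we raise every $z_t$ on one side at speed $1/k_1$ and lower every $z_t$ on the other at speed $1/k_2$. The edges of the tree are adjusted to preserve conservation, so $z_e$ moves at unit speed. The push ends as soon as some edge becomes integral.

We will bound the total change of each $z_t$ by $\sigma/q$. The estimates hold at every moment up to a first violation of this bound, so we may assume throughout that $z_t\in[\sigma/2,3\sigma]$. In particular, the edge of a terminal never becomes integral.

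*Step 1: making the trees small.* Let $\nu_0=72q/\sigma$, and suppose that some tree has $\nu\ge\nu_0$ terminals. As degrees are at most 3, it has an edge $e$ with at least $\nu/3$ terminals on each side. Push across $e$ repeatedly, always in the same direction. Continue as long as $e$ is fractional and both of its current sides have at least $\nu/6$ terminals.

These pushes take total time less than 1, so each terminal changes by at most $6/\nu$. Afterwards, any resulting tree that does not contain $e$ lies within one of the original sides, and has at most $2\nu/3$ terminals. A tree that still contains $e$ has fewer than $\nu/6+2\nu/3=5\nu/6$.

Repeat until all trees have fewer than $\nu_0$ terminals. The sizes of the successive trees containing a given terminal decrease geometrically, so its total change is at most
$$\frac6{\nu_0}\sum_{i\ge0}(5/6)^i=\frac{\sigma}{2q}.$$
Every tree now has weight less than $3\sigma\nu_0=216q$.

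*Step 2: removing bad edges.* Call an original edge *thin* if $0<z_e<1/C$. Call it *bad* if, in addition, its head side has weight greater than 1. While there is a bad edge, push across it so as to decrease its value.

The tail side of a thin edge has weight at least $1-z_e$. Hence both sides of a bad edge have weight at least $1/2$, and contain at least $1/(6\sigma)$ terminals. The push lasts less than $1/C$, so it changes each terminal by at most $6\sigma/C$. It also breaks the tree into trees of smaller integer weight. Each terminal therefore takes part in at most $216q$ such pushes, and changes in this step by at most $1296\,q\sigma/C\le\sigma/(2q)$.

This completes the construction of $z$. Every push makes an edge integral, and multiplies the common denominator of the values by at most $k^2$. So the construction takes polynomial time.

*Step 3: rounding.* Root each tree at a node whose removal leaves components of at most half its weight. Since no edge is bad, the head side of a thin edge has weight exactly $z_e<1/2$. Its tail side therefore has more than half the weight of the tree, and contains the root. Thus *every thin edge points away from the root*.

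Given $h$, define $\hat z_e=\lfloor hz_e\rfloor$ on tree edges pointing away from the root, $\hat z_e=\lceil hz_e\rceil$ on tree edges pointing toward it, and $\hat z_e=hz_e$ on all other edges. In either orientation, rounding a tree edge raises the net inflow of the parent and lowers that of the child, by less than 1. Each node has at most one parent. So the net inflow of $\hat z$ at a non-terminal node exceeds $-1$, and being an integer, it is nonnegative.

The same is then true at each original vertex. On original edges we have $0\le\hat z\le h$, and $\hat z=h$ on the outlets. By flow decomposition, $\hat z$ dominates an integer flow $y$ from the inlets that equals $h$ on each outlet and is zero at the terminals.

Finally, an original edge that was rounded up is not thin. It therefore satisfies $\hat z_e\le hz_e+1\le(h+C)z_e$. All other original edges have $\hat z_e\le hz_e$. ■

**Corollary 3.2** *In the setting of Lemma 3.1, suppose that a plan satisfies*
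$$n(\alpha_t+\sigma/q)\le1\le(n+n')(\alpha_t-\sigma/q) \tag{2}$$
*for every terminal $t$ of the layer. Then we can cross the layer according to the plan, leaving all but at most $C$ lanes of each class intact.*

*Proof.* Apply Lemma 2.4 with $x^g=K_gz$. If $K_g>C$, take $y^g$ from Lemma 3.1 with $h=K_g-C$. Otherwise take $y^g=0$. ■

## 4 The Routing Algorithm

We first show how to finish a routing once the profile has few lanes compared with the reciprocals of the remaining shares. We then show how to get into that position.

### Small Shares

The number of lanes cut in Corollary 3.2 depends on the number of distinct widths. We keep this small by using widths with few significant bits. Call a number *$q$-short* if it equals $j2^{-a}$ for integers $a$ and $1\le j\le4q$.

**Lemma 4.1** *Let $q_0\ge16$ be a power of two. Let $\ell_0$ be a power of two times a positive integer less than $2q_0$, and suppose that $A=1/(\ell_0q_0^6)\ge2^{28}$. Suppose we have reached a profile $W$ such that*

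(a) *all widths are $q_0$-short and at least $\ell_0$;*

(b) $|W|\le1/(4q_0\ell_0)$;

(c) *all remaining shares are at most $(2-5/q_0)\ell_0$.*

*Then we can complete the routing in polynomial time. The rates in each new layer lie in an interval $[\ell,2\ell]$, where $\ell\le\ell_0$ decreases from layer to layer. Each remaining terminal has loss at most $\min\{2,\,1+18(\alpha_t/\ell_0)^{1/6}\}$.*

*Proof.* We work in phases $q=q_0,2q_0,4q_0,\dots$. Let $\tau_q=1/(Aq^6)$, so that $\tau_{q_0}=\ell_0$. In phase $q$, the parameter $\ell$ runs in decreasing order through the numbers $j2^{-a}$, with $q\le j<2q$, that lie in $(\tau_{2q},\tau_q]$. There are $6q$ of these, and the first is $\tau_q$. For each $\ell$, we cross the layer containing all remaining terminals of share at least $(1+3/q)\ell$. If there are none, we skip this value.

At the start of phase $q$, we repeatedly halve lanes wider than $\delta=8q\tau_q$ until none is left. We maintain the following invariants:

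- All widths are $q$-short and at least the current $\ell$.
- $|W|\le Aq^5/4$ at the start of the phase, before the halving.
- $|W|\le Aq^5$ throughout the phase. In particular, $|W|\le1/(q\ell)$.

*The plan.* Lanes of equal width $w$ form a class. Let $b=\lfloor w/\ell\rfloor$. We take one piece of width $w-(b-1)\ell$, which lies in $[\ell,2\ell)$. The rest of the lane is cut into divisible pieces $2\ell=\ell+\ell$, with one further piece $\ell$ if $b-1$ is odd. The lane has at most $1+b/2$ pieces, and their number becomes $b$ when the divisible ones are divided. Hence
$$n\le\frac1{2\ell}+|W|\le\frac{1+2/q}{2\ell},\qquad n+n'\ge\frac1\ell-|W|\ge\frac{1-1/q}{\ell}.$$

Except at the first value $\ell_0$, the preceding parameters $(\ell^-,q^-)$ satisfy $q^-\ge q/2$ and $\ell^-\le(1+1/q^-)\ell$. So the shares in the layer satisfy
$$\alpha_t<(1+6/q)(1+2/q)\ell\le(1+9/q)\ell. \tag{3}$$
By (3), or by (c) when $\ell=\ell_0$, all these shares lie between $(1+3/q)\ell$ and $(2-5/q)\ell$. Condition (2) with $\sigma=\ell$ now follows from
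$$(1+2/q)(1-2/q)\le1\le(1-1/q)(1+2/q).$$
We cross the layer using Corollary 3.2. All rates assigned lie in $[\ell,2\ell]$.

*The widths.* Crossing the layer creates only the widths $\ell$ and $w-(b-1)\ell$. Write $w=j'u'$ and $\ell=ju$, where $u,u'$ are powers of two, $j'\le4q$ and $j<2q$. Then $w-(b-1)\ell$ is a multiple of $\min(u,u')$, and is at most $\min(w,2\ell)\le4q\min(u,u')$. So it is $q$-short. The halving at the start of a phase also preserves shortness, and creates only widths above $\delta/2>\tau_q$.

*The number of lanes.* The halving adds at most $2/\delta=Aq^5/4$ lanes. For each $j\le4q$, the numbers $j2^{-a}\le\delta$ sum to at most $2\delta$. So the distinct widths in $W$ sum to at most $8q\delta$. A layer cuts at most $C$ lanes of each width $w$, each into at most $w/\ell$ lanes. Since $\ell>\tau_q/64$, it adds at most
$$C\cdot8q\delta/\ell\le2^{12}Cq^2=2^{24}q^4$$
lanes. The $6q$ layers of the phase thus add at most $Aq^5/2$. The total stays at most $Aq^5$, which is less than the $A(2q)^5/4$ allowed at the start of the next phase. The invariants hold initially by (a) and (b).

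*The loss.* Every loss is at most 2, because $r_t\ge\ell$ and $\alpha_t\le 2\ell$. When $\ell=\ell_0$ we have $\alpha_t\ge\ell_0$, so this gives the stated bound. Otherwise, (3) bounds the loss by $1+9/q$. Since $\alpha_t>\tau_{2q}$, we have
$$1/q<2(A\alpha_t)^{1/6}\le2(\alpha_t/\ell_0)^{1/6}.$$

Finally, every layer that we cross has $\ell\ge1/(2k)$. So there are polynomially many layers, each with at most $2k$ pieces per inlet. ■

**Theorem 4.2** *If all shares are at most $2^{-52}$, one can find in polynomial time a routing that is a maximum flow, is in 2-approximate equilibrium, and gives each terminal loss at most $\min\{2,\,1+O(\alpha_t^{1/6})\}$.*

*Proof.* Apply Lemma 4.1 to the initial profile $\{1\}$, with $q_0=16$ and $\ell_0=2^{-52}$. Then use Lemma 2.2. ■

### Large Shares

Fix $c>2$. We may assume that $c\le3$. The largest shares are handled by Corollary 2.5. We arrange the cuts so that the resulting widths are closely spaced on a logarithmic scale. This will later supply the slack that condition (2) requires.

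Choose a dyadic rational $\rho$ such that $\lambda=(1-\rho)/\rho$ satisfies $1<\lambda\le c/2$. Then $\rho>1/c$. Choose an integer $G$ with $\lambda^G\ge2$. Starting from $\{1\}$, we always cut a widest lane, as in Kakutani's splitting procedure [5]. If that lane is the result of fewer than $G$ cuts, we cut it in the ratio $\rho:(1-\rho)$. Otherwise we halve it.

By induction, when a widest lane $w$ is cut, all widths in the old and new profiles lie in $[\rho w,w]$. The shares in the corresponding layer are less than $1/|W|\le w$. So this layer has rates in $[w/c,w]$ and losses at most $c$.

As long as some lane is the result of fewer than $G$ cuts, all widths are at least $\rho^{G+1}$. Hence, after finitely many steps, only halvings occur. Halving a lane more than twice as wide as the narrowest does not change the narrowest width. So we eventually obtain a profile whose widths are within a factor 2 of each other. Let $m\ge2$ be its number of lanes. Its widths are powers of two times integers at most $J$, where $m$ and $J$ depend only on $c$.

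We now fix the remaining constants, in this order:

- $q_0$ is a power of two that is at least $\max(J,13m)$;
- $T=m\log_2(8q_0)+1$;
- $C=2^{12}(12m)^2$;
- $d$ is a power of two that is at least $\max\{4T(T+m)2^TC,\;2^{28}q_0^6\}$.

Continue by halving every lane, widest first, and do this $\log_2d$ times over. We reach $1/(md)$ with $d$ lanes of each of $m$ widths, not necessarily distinct,
$$p_1\ge\cdots\ge p_m\ge p_1/2 .$$
Note that $p_1\le2/(md)$. Extend the sequence by $p_{j+m}=p_j/2$.

Up to powers of two, the widths include $\rho^G\lambda^i$ for $0\le i\le G$. Since $\lambda^G\ge2$, it follows that
$$1\le p_j/p_{j+1}\le\lambda\le c/2\qquad\text{for all } j. \tag{4}$$

### Intermediate Shares

The profile now has exactly $1/\theta$ lanes. We next decrease $\theta$ by a large constant factor while creating few new lanes.

Give the initial lanes of width $p_j$ the *rank* $j$, so that halving a lane of rank $j$ produces two of rank $j+m$. Let $U_j$ be the profile obtained from the initial one by halving until no rank below $j$ remains. Let $N_j=|U_j|$, and let $d_j=d\,2^{\lfloor(j-1)/m\rfloor}$ be the number of lanes of rank $j$ in $U_j$. Then
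$$N_1=md,\quad N_{j+1}=N_j+d_j,\quad N_{j+m}=2N_j,\quad N_j\le2md_j,\quad \frac1{p_j}\le N_j\le\frac1{p_{j+m-1}}.$$
Set $M_j=N_j+d_j/2$. As $M_j\le 3md_j$, we have
$$N_{j+1}\ge\Big(1+\frac1{6m}\Big)M_j. \tag{5}$$

**Lemma 4.3** *We can reach $1/M_T$ with a profile of at most $2md$ lanes, obtained by halving only lanes of rank at most $T$. We do so in layers $0,\dots,T-1$. The rates in layer 0 lie in $[p_1/2,p_1]$, those in layer $j\ge1$ lie in $[p_j/c,p_j]$, and all losses are at most $c$.*

*Proof.* Throughout, Lemma 3.1 is used with $q=12m$.

*Layer 0* contains the terminals with $N_1<1/\alpha_t\le M_1$. In its plan, each rank is a class and each lane is a single piece. The lanes of rank 1 are divisible into halves. Thus $n=N_1$ and $n+n'=N_2$. We seek a certificate with $h_1=3d/4$ and all other $h_g=0$. Shares close to $1/N_1$ leave no slack in (2), so we build the certificate separately in two sublayers.

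The inner sublayer has $N_1<1/\alpha_t\le N_1+d/4$. Cross it provisionally by Lemma 2.4, using a different plan in which only $d/4$ of the lanes of rank 1 are divisible and form a class of their own. The flows $K_gf$, with all $y^g=0$, certify this plan.

Let $x^j$ be the load of the lanes descended from rank $j$ in this provisional crossing, divided by $p_j$. It is $d$-full by Lemma 2.4(iii). Each terminal either has $x^j_t=1$ for one $j$, or has $x^1_t=1/2$, and receives nothing else. So (1) holds for the plan of layer 0. Each outlet receives $3d/4$ undivided lanes of rank 1, and their paths form an integer flow $y^1\le x^1$.

The outer sublayer has $N_1+d/4<1/\alpha_t\le M_1$. Apply Lemma 3.1 with $\sigma=1/M_1$ and $h=3d/4\le d-C$. Take $x^j=dz$ for all $j$, and $y^1=y$. Condition (1) follows from $(1+1/q)N_1\le N_1+d/4$ and from (5), which gives $N_2\ge(1+2/q)M_1$.

The flows $x^j$ of the two sublayers agree on the edges between them. On these edges the inner $y^1$ equals $3d/4$, and the outer $y^1$ is at most $3d/4$. Delete paths from the inner $y^1$ until they agree. Together the flows now form the desired certificate. We discard the provisional crossing and cross all of layer 0 by Lemma 2.4. This halves exactly $d/4$ lanes of the profile, all of rank 1.

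*Layer $j$*, for $1\le j<T$, contains the terminals with $M_j<1/\alpha_t\le M_{j+1}$. We maintain that, on arrival, only lanes of rank at most $j$ have been halved, and at most $d/4$ of these had rank exactly $j$.

Each rank is again a class. A lane is cut into pieces by halving until all ranks are at least $j$. Pieces of rank $j$ or $j+1$ are divisible into halves. By the invariant,
$$n\le N_j+d/4,\qquad n+n'=N_{j+2}.$$
Since $n\le3md_j$, we get $M_j\ge n+d_j/4\ge(1+1/q)n$. By (5), $n+n'\ge(1+2/q)M_{j+1}$. These inequalities give (2) with $\sigma=1/M_{j+1}$. The shares lie in $[\sigma,2\sigma]$ because $N_{j+2}\le2N_j$. So Corollary 3.2 applies.

There are at most $T+m$ classes in each layer. At most $C$ lanes of each class are cut, each into at most $2^T$ lanes. Layers $1,\dots,T-1$ therefore make at most $T(T+m)2^TC\le d/4$ halvings in all. This preserves the invariant, and leaves at most $md+d/2$ lanes at the end.

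The pieces and parts in layer $j$ lie in $[p_{j+1}/2,p_j]$, and $p_{j+1}/2\ge p_j/c$ by (4). The shares in layer $j$ are less than $1/N_j\le p_j$, and those in layer 0 are less than $p_1$. This gives the bounds on rates and losses. ■

### The Overall Guarantee

**Theorem 4.4** *For every $c>2$ there are constants $B,\alpha_0>0$ and a polynomial-time algorithm that, given any single-source unit-capacity network, finds a routing with the following properties.*

(i) *Every terminal has loss at most $\min\{c,\,1+B\alpha_t^{1/6}\}$.*

(ii) *The routing is in $c$-approximate equilibrium. Every terminal of share less than $\alpha_0$ has a 2-bottleneck.*

(iii) *The routing is a maximum flow.*

*Proof.* Handle the large and intermediate shares as above. The numbers of layers and lanes used so far depend only on $c$. Set $\alpha_0=1/M_T$ and $\ell_0=p_T/2$. We check the hypotheses of Lemma 4.1.

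Every $p_j$ is a power of two times an integer at most $J\le q_0$. Also $\ell_0\le1/d$, so $A\ge2^{28}$. All widths are at least $p_{T+m}=\ell_0$, which gives (a). Since $p_T=p_1/(8q_0)$, we have $|W|\ell_0\le md\,p_T\le1/(4q_0)$, which is (b). Finally,
$$M_T\ge\Big(1+\frac1{4m}\Big)N_T\ge\Big(1+\frac1{4m}\Big)\frac1{2\ell_0}.$$
So the remaining shares are less than $(2-2/(5m))\ell_0$. This gives (c), as $q_0\ge13m$.

Complete the routing by Lemma 4.1. The upper bounds on the rates never increase from one layer to the next. Lemma 2.2 therefore gives (ii) and (iii).

For (i), take $B=18\ell_0^{-1/6}$. Lemma 4.1 covers the terminals of share less than $\alpha_0$. Every other terminal has $\alpha_t\ge1/M_T>1/N_{T+1}\ge\ell_0$. Its loss is at most $c\le3\le1+B\alpha_t^{1/6}$. ■

## 5 The Limits of Vanishing Loss

We show that the equilibrium factor cannot be taken below 2. In the construction, a connection can obtain its share only if slower traffic is diverted from its link. One diverted connection frees too little bandwidth, and there is not enough room elsewhere to divert two each time.

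**Theorem 5.1** *Let $3/2\le c<2$ and $1\le\gamma<\sqrt{2/c}$. There are single-source unit-capacity networks, with arbitrarily small maximum share, in which no routing in $c$-approximate equilibrium is a coordinate-wise $\gamma$-approximation to the fairest fractional flow.*

*Proof.* Since $c\gamma<2/\gamma$, for every large $d$ there is an integer $n$ with
$$c\gamma d+1<n<2d/\gamma .$$
Take an edge $(s,b)$. For $i=1,\dots,d$, take edges $(s,u_i)$, $(u_i,v_i)$, $(b,v_i)$ and $(v_i,x_i)$. *Group $i$* consists of one terminal $a_i$ attached to $u_i$, and $n$ terminals attached to $x_i$. The terminals at $x_i$ have share $1/n$. This leaves one unit of the capacity out of $s$, and each $a_i$ has share $1/d$.

Suppose a routing as in the statement exists. Call a terminal *high* if its rate exceeds $c/(n-1)$, and *low* if its rate is at most $1/(n-1)$. All rates are at least $1/(\gamma n)$. At least $d$ rates are at least $1/(\gamma d)$, so there are at least $d$ high terminals.

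A $c$-bottleneck of a low terminal carries no high terminal. It cannot be the terminal's own edge. Nor can it be $(u_i,v_i)$, since saturating that edge would leave nothing for $a_i$.

A terminal at $x_i$ is *diverted* if its path uses $(s,b)$, and *direct* otherwise. Let $k_i$ be the number of diverted terminals in group $i$. The capacity of $(s,b)$ gives $\sum_ik_i\le\gamma n<2d$. We obtain a contradiction by showing that group $i$ has at most $k_i/2$ high terminals. There are three cases.

- *Some direct terminal is low and has $(s,u_i)$ as a $c$-bottleneck.* Then neither $a_i$ nor any direct terminal is high. As $(s,u_i)$ is saturated, the capacity of $(v_i,x_i)$ bounds the total diverted rate in the group by $r_{a_i}$. So no terminal in the group is high.

- *Some direct terminal is low and has $(v_i,x_i)$ as a $c$-bottleneck.* Then only $a_i$ can be high. As $(v_i,x_i)$ is saturated, $r_{a_i}$ is at most the total diverted rate in the group. No diverted terminal is high, so $a_i$ can be high only if $k_i\ge2$.

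- *No direct terminal is low.* Then there are at most $n-2$ direct terminals, so $k_i\ge2$. Some terminal at $x_i$ is low, and it must be diverted. Its bottleneck carries all diverted terminals of the group, so none of them is high. Suppose $j$ direct terminals are high. The capacity of $(v_i,x_i)$ gives
$$\frac{jc}{n}+\frac{n-k_i-j}{n}+\frac{k_i}{\gamma n}\le1 .$$
Hence $j\le k_i(1-1/\gamma)/(c-1)<k_i/3$, using $c\ge3/2$ and $\gamma<\sqrt{4/3}$. Together with $k_i\ge2$, this gives $j+1\le k_i/2$. So the bound holds even if $a_i$ is high. ■

A routing in $c$-approximate equilibrium for $c<3/2$ is also in $3/2$-approximate equilibrium. Theorem 5.1 therefore rules out vanishing loss for every $c<2$.

Two further limitations hold without any equilibrium requirement.

First, the exponent in Theorem 4.4 cannot exceed 1. Join $s$ by $d$ parallel edges to a vertex with $dn+1$ terminals. As $d$ grows, the shares tend to $1/n$, while some terminal receives at most $1/(n+1)$.

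Second, the theorem does not extend to arbitrary real capacities, even if all are at least 1. For $i=1,\dots,d$, take an edge $(s,u_i)$ of capacity $1+\alpha/d$ and an edge $(u_i,x_i)$ of capacity 1, with $n>1/\alpha$ terminals attached to $x_i$. Add one more terminal, reachable from every $u_i$. Its share is $\alpha$. If the losses at the $x_i$ tend to 1 as $n$ grows, this terminal receives at most $\alpha/d+o(1)$, and $d$ is arbitrary.
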